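# A Square-Root Law for Predicting Catastrophic Forgetting from Task Similarity with Linear Teacher and Student Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catastrophic forgetting is commonly explained by the similarity of pairs of tasks. We determine how many tasks must be compared at a time to predict, in the worst case, the forgetting caused by a sequence of $T$ tasks. We study a linear student with noiseless linear teachers. Two sequences are called *$k$-similar* if every group of at most $k$ tasks in one is an orthogonal image of the corresponding group in the other. For a common teacher of unit norm, input covariances bounded by the identity, and training to convergence, we prove that the forgetting values of $k$-similar sequences differ by at most $2\exp(-k^2/(4T+1))$ in any dimension, and we give an explicit predictor. Conversely, for $k=o(T)$ we construct $k$-similar sequences whose forgetting values are $0$ and at least $(1-o(1))\exp(-(1+o(1))k^2/(4T))$. Groups of order $\sqrt T$ tasks are therefore necessary and sufficient, and pairwise similarity cannot distinguish perfect retention from almost total forgetting. The upper bound extends, with a smaller exponent, to on-line stochastic gradient descent with non-Gaussian inputs under a fourth-moment stability condition. The required group size becomes of order $\sqrt{T\log T}$ when the teachers vary freely in the unit ball, and of order $T$ when one task may have a ReLU output and is learned by the smallest weight change.

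## 1. Introduction

A neural network that learns tasks one after another tends to lose its performance on the earlier ones. This is known as catastrophic forgetting [1]. A central aim of its theory is to tell, from the relations among the tasks, how much will be lost.

Asanuma et al. [2] achieved this for two tasks in a linear teacher-student model. In their model, each task occupies a fraction $r$ of the input coordinates, a fraction $2r-1$ is shared, and the teachers have correlation $q$. For teachers of equal norm, the final forgetting is proportional to $(2r-1)(1-q)$. Input space similarity and weight space similarity thus determine the outcome.

Many other studies also describe forgetting through pairs of tasks. Two-task analyses cover hidden layers [3], principal angles between input subspaces [4], and overparametrization [5]. For longer sequences, Lin et al. [6] and Li and Hiratani [7] obtained formulas in terms of pairwise quantities for particular Gaussian ensembles of tasks. Shan et al. [8] identified pairwise order parameters that predict long-term forgetting in their numerical studies of wide networks. Evron et al. [4] showed that long linear sequences can be forgotten almost completely. These results leave open whether similarity determines forgetting for a general sequence, and how many tasks a sufficient measure must compare.

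The purpose of this study is to answer this question for all similarity measures at once. We allow a measure to be any function of $k$ tasks that is unchanged by a common orthogonal transformation. We then ask how far apart the forgetting values of two sequences can be when all such measures agree. For a linear student trained to convergence, a common unit teacher, and input covariances bounded by the identity, the largest gap $\mathcal A(T,k)$ satisfies

$$
(1-o(1))\,e^{-(1+o(1))k^2/(4T)}\le \mathcal A(T,k)\le 2e^{-k^2/(4T+1)}\qquad (2\le k=o(T)).
$$

Hence groups of $o(\sqrt T)$ tasks can leave forgetting completely undetermined, while groups of a large multiple of $\sqrt T$ tasks always determine it accurately. The constant $1/4$ in the exponent is exact. We also treat stochastic gradient descent (SGD), different teachers, and one nonlinear task.

The closest mathematical precedent is approximate inclusion-exclusion [9, 10], in which the size of a union of $T$ sets is approximately determined by intersections of about $\sqrt T$ of them. That theory corresponds to commuting projectors, for which training to convergence with a common teacher produces no forgetting at all. For noncommuting projectors, union bounds [11] and approximation results under local-lemma conditions [12] are known. Our bound needs neither commutativity nor weak dependence between tasks. The quadratic relation between bomb and quantum query complexities [13] suggested to us that the square root might survive in this generality. Other borrowed tools are credited where they are used.

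## 2. Model

### 2.1 Teacher-student framework

Task $t\in\{1,\dots,T\}$ consists of a teacher $B_t\in\mathbb R^N$ and a distribution of inputs $x_t\in\mathbb R^N$, with target output $B_t^\top x_t$. We normalize the inputs so that $H_t=\mathbb E[x_tx_t^\top]\preceq I$. The student has output $J^\top x$, starts from $J_0=0$, and learns the tasks in order:

$$
J_t=J_{t-1}-D_t(J_{t-1}-B_t).\tag{1}
$$

The matrices $D_1,\dots,D_T$ are independent. We consider two learning rules.

* **Training to convergence.** $D_t$ is the orthogonal projector onto the range of $H_t$, or onto the span of a finite sample of inputs.
* **On-line SGD.** $I-D_t$ is a product of a prescribed number $\nu_t$ of factors $I-\frac{\eta}{N}xx^\top$, each with a fresh input $x$ of task $t$.

The final generalization errors and the *forgetting value* are

$$
\epsilon_t=\mathbb E\big[(J_T-B_t)^\top H_t(J_T-B_t)\big],\qquad F=\frac1T\sum_{t=1}^T\epsilon_t .
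$$

We omit the factor $1/2$ used in [2]. The variation of the teachers is measured by

$$
W=|B_1|+\sum_{t<T}|B_{t+1}-B_t|+\max_t|B_t-B_T| .
$$

For a common unit teacher, $W=1$.

A *subspace task* has $x_t\sim\mathcal N(0,P_t)$ and $D_t=P_t$ for an orthogonal projector $P_t$. Its error is zero immediately after it is learned, so all of $\epsilon_t$ is due to forgetting. If subspace tasks have a common teacher $B$, then

$$
B-J_T=K_T\cdots K_1B,\qquad \epsilon_t=|P_t(B-J_T)|^2,\qquad K_t=I-P_t .\tag{2}
$$

### 2.2 Similarity of $k$ tasks

Consider two sequences in $\mathbb R^N$ with the same training schedule, and mark the second by primes. They are **$k$-similar** if, for every set $S$ of at most $k$ indices, there is an orthogonal matrix $O_S$ such that

$$
O_SB_t=B_t'\quad\text{and}\quad O_Sx_t\text{ has the distribution of }x_t'\qquad(t\in S).
$$

For both learning rules, $D_t'$ then has the distribution of $O_SD_tO_S^\top$ for $t\in S$.

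For $k=2$, the two sequences have the same input space and weight space similarities, the same principal angles, and the same transfer errors between any two tasks. For general $k$, even training the student on any $k$ of the tasks, in any order and for any length of time, gives the same errors on those tasks. The value of $W$ is also the same when $k\ge2$.

## 3. Theory

We embed learning in a family with a complex parameter $z$. Similarities of a few tasks determine the first Taylor coefficients of the error at $z=0$. Stability of learning then allows extrapolation to the actual value $z=1$.

### 3.1 Learning rules

The property of learning that we need is that, for some $\kappa\in[1,2)$ and all $t$,

$$
\bar D_t:=\mathbb E D_t\ \text{ is symmetric},\qquad \mathbb E[D_t^\top D_t]\preceq\kappa\bar D_t .\tag{3}
$$

This implies $\bar D_t\succeq0$, so (3) remains true if $\kappa$ is increased.

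**Lemma 1.** Condition (3) holds in the following cases.

1. For training to convergence, with $\kappa=1$.
2. For on-line SGD with any inputs satisfying $\frac\eta N\mathbb E[|x_t|^2x_tx_t^\top]\preceq aH_t$ for some $0<a<2$, with $\kappa=1+a/2$.
3. For on-line SGD with $x_t\sim\mathcal N(0,\sigma^2P_t)$, where $P_t$ is a projector of rank $rN\ge1$ and $a=\eta\sigma^2(r+2/N)<2$, with $\kappa=\max(1,a)$.

*Proof.* In case 1, $D_t^\top D_t=D_t$. For SGD, drop the index $t$, assume $\nu\ge1$, and put $\gamma=\eta/N$ and $M=I-D$. The mean $\bar D=I-(I-\gamma H)^\nu$ is symmetric, and the inequality in (3) is equivalent to

$$
I-\mathbb E[M^\top M]\succeq(2-\kappa)\bar D.\tag{4}
$$

In case 2, let $w_i$ be the image of a fixed vector $w$ after $i$ steps. Then

$$
\mathbb E|w_{i+1}|^2\le\mathbb E|w_i|^2-(2-a)\gamma\,\mathbb E[w_i^\top Hw_i].
$$

We apply Jensen's inequality with $\mathbb Ew_i=(I-\gamma H)^iw$ and sum over $i$ to obtain

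$$
I-\mathbb E[M^\top M]\succeq(2-a)\,\gamma H\sum_{i=0}^{\nu-1}(I-\gamma H)^{2i}.
$$

Since $H^2\preceq\mathbb E[|x|^2xx^\top]$, we have $\gamma H\preceq aI$. Each eigenvalue $\mu$ of $I-\gamma H$ therefore lies in $(-1,1]$, and

$$
(1-\mu)\sum_{i=0}^{\nu-1}\mu^{2i}=(1-\mu^\nu)\frac{1+\mu^\nu}{1+\mu}\ge\frac{1-\mu^\nu}{2}.
$$

This gives (4) with $2-\kappa=(2-a)/2$.

In case 3, $\mathbb E[|x|^2xx^\top]=\sigma^4(rN+2)P$. Put $g=\gamma\sigma^2=a/(rN+2)$, so that $g$ and $(2-a)g$ lie in $[0,1]$. On the range of $P$, (4) reads

$$
1-(1-(2-a)g)^\nu\ge(2-\kappa)\big(1-(1-g)^\nu\big).
$$

This follows from monotonicity of $y\mapsto1-(1-y)^\nu$ if $a\le1$, and from its concavity if $a>1$. Both sides of (4) vanish on the kernel of $P$. ∎

### 3.2 Order parameters

Fix a test task $t$. For a nonempty set of indices $A=\{s_1<\dots<s_j\}$, put $Y_A=D_{s_j}\cdots D_{s_1}B_{s_1}$. Put also $Y_\emptyset=B_t$. We define the order parameters

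$$
Q_i^t=\sum_{|A|+|A'|=i}\mathbb E\big[Y_A^\top H_tY_{A'}\big].\tag{5}
$$

Their terms generalize overlaps such as $B_1^\top P_1P_2B_2$ in [2]. Each term involves at most $i+1$ tasks and is invariant under a common orthogonal transformation of them. Therefore **$k$-similar sequences have the same $Q_0^t,\dots,Q_{k-1}^t$.**

**Lemma 2.** Under (3), the polynomial $g_t(z)=\sum_{i=0}^{2T}Q_i^t(-z)^i$ satisfies $g_t(1)=\epsilon_t$. Moreover, $|g_t(z)|\le W^2$ for all complex $z$ with $|1-\kappa z|\le1$.

*Proof.* Define $J_s(z)$ by (1), with every $D_s$ replaced by $zD_s$. Expanding the recursion gives $B_t-J_T(z)=\sum_A(-z)^{|A|}Y_A$. Hence

$$
g_t(z)=\mathbb E\big[(J_T(z)-B_t)^\top H_t(J_T(z)-B_t)\big],
$$

where the transpose involves no complex conjugation. This proves the first claim.

For a fixed $w\in\mathbb C^N$, (3) gives

$$
\mathbb E|(I-zD_s)w|^2\le|w|^2-(2\operatorname{Re}z-\kappa|z|^2)\,w^*\bar D_sw\le|w|^2,
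$$

because $\kappa(2\operatorname{Re}z-\kappa|z|^2)=1-|1-\kappa z|^2\ge0$. Write $\|\cdot\|$ for the root-mean-square norm. Since $D_s$ is independent of $J_{s-1}(z)$,

$$
\|J_s(z)-B_s\|\le\|J_{s-1}(z)-B_s\|\le\|J_{s-1}(z)-B_{s-1}\|+|B_s-B_{s-1}|,
$$

with $B_0=0$. Summing over $s$ and adding $|B_T-B_t|$ gives $\|J_T(z)-B_t\|\le W$. The second claim follows from $0\preceq H_t\preceq I$. ∎

### 3.3 Extrapolation

Inequalities of the following type are classical in the study of polynomials with a multiple zero at $1$ [14, 15]. We include a proof to fix the constants.

For $1\le k\le n$, regard binomial coefficients as polynomials in their upper argument, and put

$$
G(j)=\binom{j+k-1}{k-1}\binom{n-j}{k},\qquad
p(j)=-\binom{n+k}{k}^{-1}\sum_{i=0}^k(-1)^i\binom ki G(j-i).\tag{6}
$$

As a $k$th difference of a polynomial of degree $2k-1$, $p$ has degree at most $k-1$.

**Lemma 3.** Let $f(u)=\sum_{j=0}^nc_ju^j$ satisfy $|f|\le1$ on the closed unit disk.

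1. We have $\big|c_0-\sum_jp(j)c_j\big|\le e^{-k^2/(2n+1)}$.
2. If $(1-u)^k$ divides $f$, then for $|u_0|<1$,
$$
|f(u_0)|\le\exp\Big(-\frac{1-|u_0|}{1+|u_0|}\,\frac{k^2}{2n+1}\Big).
$$

*Proof.* Define $d_0,\dots,d_n$ by

$$
\sum_{j=0}^nd_ju^j=\binom{n+k}{k}^{-1}(1-u)^k\sum_{j=0}^{n-k}G(j)u^j .
$$

The polynomial $G$ vanishes at $-1,\dots,-(k-1)$ and at $n-k+1,\dots,n$. Also $G(-k)=(-1)^{k-1}\binom{n+k}{k}$. Comparing with (6), we find $d_j=-p(j)$ for $1\le j\le n$, and $d_0=1-p(0)$.

The factor $(1-u)^k$ makes $(d_j)$ orthogonal to every polynomial in $j$ of degree less than $k$, including $p$. Thus

$$
\sum_jd_j^2=d_0=\frac{\binom nk}{\binom{n+k}{k}}=\prod_{i=1}^k\frac{1-y_i}{1+y_i}\le e^{-2\sum_iy_i}=e^{-2k^2/(2n+1)},\qquad y_i=\frac{2i-1}{2n+1}.
$$

Parseval's identity gives $\sum_j|c_j|^2\le1$. Part 1 follows by applying the Cauchy–Schwarz inequality to $\sum_jd_jc_j$.

For part 2, assume $f\ne0$. Replace each factor $u-b$ of $f$ with $|b|<1$ by $1-\bar bu$. The resulting polynomial $\tilde f$ has degree at most $n$, is divisible by $(1-u)^k$, and has no zeros in the open disk. It satisfies $|f|\le|\tilde f|\le1$ there.

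The coefficients of $\tilde f$ are orthogonal to $p$, so part 1 gives $-\log|\tilde f(0)|\ge k^2/(2n+1)$. Harnack's inequality for the nonnegative harmonic function $-\log|\tilde f|$ completes the proof. ∎

### 3.4 Similar sequences with different forgetting

We now construct $k$-similar sequences that forget very differently. Slowly rotating kernels transport the residual (2) with little loss. This is Zeno dragging [16], which was used to produce forgetting in [4].

Here we transport two components of the residual and let them interfere. Their relative sign decides whether the residual disappears, and no small group of tasks can detect that sign. We first give a low-dimensional version.

**Lemma 4.** For large $T$ and $k\le\sqrt T$, there are two $k$-similar sequences of subspace tasks in dimension $k+4$, each with a common unit teacher, such that

$$
F'=0,\qquad F\ge1-O(k^2/T+T^{-1/2}).
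$$

*Proof.* Take an orthonormal basis $e_0,\dots,e_{k+1},b,h$. Put $m=\lfloor(T-\sqrt T)/(k+1)\rfloor$ and $L=T-m(k+1)$. The two sequences have the same projectors.

First come $k+1$ blocks of $m$ tasks. For $i=1,\dots,k+1$ and $j=1,\dots,m$, the $j$th task of block $i$ has

$$
\ker P=\operatorname{span}\Big\{b,\ \cos\frac{\pi j}{2m}\,e_{i-1}+\sin\frac{\pi j}{2m}\,e_i\Big\}.
$$

Then come $L$ tasks whose kernels are the lines through

$$
\cos\frac{\pi\ell}{2L}\,\frac{b+e_{k+1}}{\sqrt2}+\sin\frac{\pi\ell}{2L}\,h,\qquad \ell=1,\dots,L .
$$

With $\lambda=\cos^{m(k+1)}(\pi/2m)$, let $B$ and $B'$ be $(\lambda b\pm e_0)/\sqrt{1+\lambda^2}$, respectively.

Any $k$ tasks miss some block $i$. Reversing the signs of $e_0,\dots,e_{i-1}$ preserves every projector outside that block and sends $B$ to $B'$. The sequences are therefore $k$-similar.

After the blocks, the residuals are $\lambda(b\pm e_{k+1})/\sqrt{1+\lambda^2}$. The next task annihilates the residual with the minus sign, so $F'=0$. The other residual is carried to a multiple of $h$ with squared length at least $\lambda^2\cos^{2L}(\pi/2L)$. Since $P_th=h$ for all tasks in the blocks,

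$$
F\ge\Big(1-\frac LT\Big)\lambda^2\cos^{2L}\frac{\pi}{2L}\ge1-\frac LT-\frac{\pi^2(k+1)}{4m}-\frac{\pi^2}{4L}.
$$

Finally, $\sqrt T\le L<\sqrt T+k+1$. ∎

To reach the optimal exponent, we move both components and spread the motion over many tensor factors. The relative sign is then hidden in the same way as the phase of a cat state in quantum mechanics.

**Lemma 5.** Let $T\to\infty$ and $k=o(T)$. There are two $k$-similar sequences of subspace tasks, with the same projectors of rank $3N/4$ and with common unit teachers $B$ and $B'$, such that $J_T'=B'$ and

$$
F\ge(1-o(1))\exp\Big(-(1+o(1))\frac{k^2}{4T}\Big).
$$

*Proof.* We may assume $k\ge T^{2/5}$. For smaller $k$, the pair constructed for $\lceil T^{2/5}\rceil$ is $k$-similar and has $F=1-o(1)$.

*Tasks.* Let $\mathbb R^N=\mathbb R^2\otimes\mathbb R^2\otimes(\mathbb R^2)^{\otimes n}$, and call the last $n$ factors *sites*. Write $v(\theta)=(\cos\theta,\sin\theta)^\top$ and $[w]=ww^\top$. Let $b_+,b_-$ be the standard basis of the second factor. The integers $n,m,L$, with $T=n(m+1)+L$, and a small angle $\varphi>0$ are chosen below.

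For each site $i=1,\dots,n$ in turn, we present the $m+1$ tasks with

$$
K_{i,j}=[v(0)]\otimes\sum_\pm[b_\pm]\otimes\Big[v\Big(\frac\pi4\pm\varphi\Big(1-\frac jm\Big)\Big)\Big]_i,\qquad j=0,\dots,m .
$$

The last factor acts on site $i$ and is the identity on the other sites. We finish with the $L$ tasks

$$
K_\ell=\Big[v\Big(\frac{\pi\ell}{2L}\Big)\Big]\otimes\Big[\frac{b_++b_-}{\sqrt2}\Big]\otimes I,\qquad\ell=1,\dots,L .
$$

All these matrices are orthogonal projectors of rank $N/4$, and the input projectors are $P=I-K$.

*Teachers.* Index the standard basis of the sites by binary strings. The *weight* of a string is its number of ones. The squared coordinates of $\psi_+=v(\pi/4+\varphi)^{\otimes n}$ give the weight a binomial distribution with parameters $n$ and $(1+\sin2\varphi)/2$. Let $p_*$ be the probability that this weight exceeds $(n+k)/2$.

Let $\xi_+$ be the normalized restriction of $\psi_+$ to strings of weight greater than $(n+k)/2$. Flipping all bits sends $\psi_+$ to $\psi_-=v(\pi/4-\varphi)^{\otimes n}$. It sends $\xi_+$ to a unit vector $\xi_-$ supported on weights less than $(n-k)/2$. In particular, $\psi_\pm^\top\xi_\pm=\sqrt{p_*}$. Set

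$$
B=v(0)\otimes\frac{b_+\otimes\xi_++b_-\otimes\xi_-}{\sqrt2},\qquad
B'=v(0)\otimes\frac{b_+\otimes\xi_+-b_-\otimes\xi_-}{\sqrt2}.
$$

*Similarity.* Any $k$ tasks act as the identity on all sites outside some set $A$ with $|A|\le k$. Let $O$ be the diagonal matrix that equals $+1$ on strings whose weight outside $A$ exceeds $(n-k)/2$, and $-1$ otherwise. It acts only on sites outside $A$, so it commutes with the projectors of those tasks.

Every string in the support of $\xi_+$ has weight outside $A$ greater than $(n+k)/2-k=(n-k)/2$. Every string in the support of $\xi_-$ has weight outside $A$ less than $(n-k)/2$. Hence $OB=B'$.

*Forgetting.* On the component $b_\pm$, the product of the $m+1$ projectors at one site is

$$
\cos^m(\varphi/m)\;v(\pi/4)\,v(\pi/4\pm\varphi)^\top .
$$

After all sites have been treated, the residuals of $B$ and $B'$ are therefore

$$
\alpha\,v(0)\otimes\frac{b_+\pm b_-}{\sqrt2}\otimes v(\pi/4)^{\otimes n},\qquad\alpha=\sqrt{p_*}\cos^{nm}(\varphi/m).
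$$

The final tasks annihilate the residual with the minus sign, so $J_T'=B'$. They multiply the length of the other by $\cos^L(\pi/2L)$ and turn its first factor into $v(\pi/2)$. This vector lies in the input subspace of each of the first $T-L$ tasks. Thus

$$
F\ge\Big(1-\frac LT\Big)\,p_*\cos^{2nm}\Big(\frac\varphi m\Big)\cos^{2L}\Big(\frac{\pi}{2L}\Big).\tag{7}
$$

*Parameters.* Take $n=\lceil\sqrt{k\min(k^2,T)}\,\rceil$, so that $k=o(n)$, $n=o(k^2)$, and $n=o(T)$. Take $m=\lfloor T/n\rfloor-2$. Then $n\le L<2n$ and $nm=(1-o(1))T$.

Put $\zeta=(n/k^2)^{1/4}=o(1)$, and choose $\varphi\in(0,\pi/4)$ with $\sin2\varphi=(1+\zeta)k/n$. The mean weight exceeds $(n+k)/2$ by $\zeta k/2$. Hoeffding's inequality gives

$$
1-p_*\le e^{-\zeta^2k^2/(2n)}=o(1).
$$

Since $\varphi=(1+o(1))k/(2n)$, we also have

$$
-2nm\log\cos\frac\varphi m=(1+o(1))\frac{n\varphi^2}{m}=(1+o(1))\frac{k^2}{4T}.
$$

The first and last factors in (7) tend to one, which proves the lemma. ∎

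## 4. Results

### 4.1 Prediction of forgetting

**Theorem 1.** Let $2\le k\le T$ and $\kappa\in[1,2)$. There are real numbers $w_0,\dots,w_{k-1}$, depending only on $T,k,\kappa$, such that every sequence satisfying (3), in any dimension, obeys

$$
\Big|\epsilon_t-\sum_{i<k}w_iQ_i^t\Big|\le W^2\exp\Big(-\frac{2-\kappa}{\kappa}\,\frac{k^2}{4T+1}\Big)\qquad\text{for all }t.\tag{8}
$$

For $\kappa=1$, one can take $w_i=\sum_{j=0}^i(-1)^{i-j}\binom ijp(j)$, with $p$ given by (6) for $n=2T$.

In particular, for $k$-similar sequences satisfying (3), both $|\epsilon_t-\epsilon_t'|$ and $|F-F'|$ are at most twice the right-hand side of (8).

*Proof.* Put $f(u)=g_t((1-u)/\kappa)=\sum_{j=0}^{2T}c_ju^j$. By Lemma 2, $|f|\le W^2$ on the unit disk and $\epsilon_t=f(1-\kappa)$. Substituting $u=1-\kappa z$ gives

$$
Q_i^t=\kappa^i\sum_j\binom jic_j .\tag{9}
$$

If $\kappa=1$, Newton's formula $p(j)=\sum_{i<k}w_i\binom ji$ gives $\sum_{i<k}w_iQ_i^t=\sum_jp(j)c_j$. Part 1 of Lemma 3 proves (8).

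For general $\kappa$, equip the real polynomials of degree at most $2T$ with the supremum norm on the disk. Consider evaluation at $1-\kappa$ on the subspace of multiples of $(1-u)^k$. By part 2 of Lemma 3, its norm is at most the exponential in (8). The Hahn–Banach theorem extends it to a functional $\Lambda$ of the same norm on the whole space.

The functional $f\mapsto f(1-\kappa)-\Lambda(f)$ vanishes on that subspace. It is therefore a linear combination of the $k$ functionals in (9) with $i<k$, whose common kernel is the subspace. Its coefficients are the required $w_i$.

The last assertion holds because $k$-similar sequences have the same predictor and the same $W$. ∎

### 4.2 The square-root law

Let $\mathcal A(T,k)$ be the supremum of $|F-F'|$ over all dimensions and all $k$-similar pairs of sequences that are trained to convergence and each have a common unit teacher. In this class $0\le F\le1$. Any prediction based on similarities of at most $k$ tasks has worst-case error at least $\mathcal A(T,k)/2$.

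**Theorem 2.** As $T\to\infty$ with $2\le k=o(T)$,

$$
(1-o(1))\exp\Big(-(1+o(1))\frac{k^2}{4T}\Big)\le\mathcal A(T,k)\le2\exp\Big(-\frac{k^2}{4T+1}\Big).
$$

For fixed $\delta\in(0,1)$, the least $k=k_\delta$ with $\mathcal A(T,k)\le\delta$ satisfies

$$
(2-o(1))\sqrt{T\log(1/\delta)}\le k_\delta\le(2+o(1))\sqrt{T\log(2/\delta)} .
$$

*Proof.* The upper bound is Theorem 1 with $\kappa=W=1$, and the lower bound is Lemma 5. The bounds on $k_\delta$ follow because $\mathcal A(T,k)$ is nonincreasing in $k$. ∎

The optimal exponent uses a very large dimension, but the threshold does not. By Lemma 4, dimension $k+4$ suffices to make the gap tend to one whenever $k=o(\sqrt T)$. Already in dimension six, two sequences can agree in every pairwise similarity while one has $F'=0$ and the other has $F=1-O(T^{-1/2})$.

### 4.3 Different teachers

We next allow the teachers to differ. Part 1 below concerns inputs supported on sets of coordinates, as in [2]. It transfers the obstruction of Linial and Nisan [9] to forgetting, using a variant of Špalek's dual polynomial [17]. Part 2 shows that unrestricted teachers raise the threshold by a factor of order $\sqrt{\log T}$.

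**Theorem 3.** Suppose that all tasks are trained to convergence.

1. Let $T=2n$ and $m=\lfloor n/k^2\rfloor\ge2$. There are $k$-similar sequences of subspace tasks, with diagonal projectors, unit teachers, and $W=5$, such that $F=2$ and $F'\le14/m$.
2. Allow arbitrary teachers with $|B_t|\le1$, and fix $c\in(0,2)$. The supremum of $|F-F'|$ over $k$-similar pairs tends to infinity if $k\le(2-c)\sqrt{T\log T}$. It tends to zero if $k\ge(2\sqrt2+c)\sqrt{T\log T}$.

*Proof of part 1.* The first $n$ tasks use all coordinates and have the teacher $B=(1,\dots,1)/\sqrt N$. The last $n$ tasks have the teacher $-B$ and use coordinate sets $U_1,\dots,U_n$. Then $W=5$. The final student equals $-B$ on $\bigcup_iU_i$ and $B$ elsewhere, so $F=2|\bigcup_iU_i|/N$.

On the $k+2$ nodes $0,1,m,4m,\dots,k^2m$, consider the divided-difference weights

$$
\omega(y)\propto\prod_{y'\ne y}(y-y')^{-1},\qquad\omega(0)=1 .
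$$

They annihilate all polynomials of degree at most $k$. We have $\omega(1)<0$ and

$$
|\omega(mi^2)|=\frac{2\,(k!)^2}{(mi^2-1)(k-i)!\,(k+i)!}\le\frac4{mi^2}.
$$

Let $\mu$ and $\mu'$ be the normalized negative and positive parts of $\omega$. They have the same moments up to order $k$. Moreover, $\mu(0)=0$ and $\mu'(0)\ge1-7/m$.

For the first sequence, draw $j$ from $\mu$ and assign a coordinate to a uniformly chosen collection of $j$ of the sets $U_i$. For the second, use $\mu'$. All probabilities are rational, so they can be realized exactly as fractions of a common number $N$ of coordinates. Then $F=2$ and $F'\le14/m$.

An intersection of $s\le k$ sets has relative size $\mathbb E\binom js/\binom ns$, which is the same in both sequences. By inclusion-exclusion, all regions of the Venn diagram of any $k$ sets have equal sizes in the two sequences. A permutation of coordinates therefore matches these sets, and it fixes $B$. This proves $k$-similarity.

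*Proof of part 2.* The second claim follows from Theorem 1 and $W\le2T+1$.

For the first, put $T_0=\lfloor T/\log T\rfloor$. Take the pair from Lemma 5 with $T-T_0$ tasks, and replace all its teachers by zero. Adjoin a new orthogonal unit vector $h$, on which these projectors vanish.

Before the first sequence, insert $T_0$ rank-one subspace tasks in the plane spanned by $B$ and $h$. The teacher $B_t$ of an inserted task is a unit vector perpendicular to $J_{t-1}$, and its projector is $B_tB_t^\top$. Then $J_t=J_{t-1}+B_t$ and $|J_t|^2=t$. After a rotation within the plane, we may assume $J_{T_0}=\sqrt{T_0}\,B$.

Before the second sequence, insert the image of these tasks under $B\mapsto B'$, $h\mapsto h$. Each matrix $O$ from Lemma 5, extended by $Oh=h$, matches all the inserted tasks. The extended sequences are thus $k$-similar.

In the second sequence $J_T'=0$, so $F'\le1$. In the first, the errors of the last $T-T_0$ tasks are $T_0$ times those in Lemma 5. Hence $F\ge T^{1-(1-c/2)^2-o(1)}$, which tends to infinity. ∎

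### 4.4 One nonlinear task

Finally, we show that linearity is essential to Theorem 1. In a *ReLU task*, the student has output $\max(0,J^\top x-\frac12)$, the teacher has the same form, and the error is the mean squared difference. The student learns it by moving to the nearest weight vector with zero error. Training to convergence performs the same operation on a linear task.

**Theorem 4.** For large $T$ and $k\le(T-1)/50$, there are two $k$-similar sequences, each consisting of $T-1$ subspace tasks followed by one ReLU task, such that $F'=0$ and $\epsilon_t\ge1/36$ for every $t<T$. In each sequence, one weight vector solves all tasks.

*Proof.* Put $n=T-1$. We first choose a code by the Gilbert–Varshamov argument. Take a uniformly random binary matrix with $\lfloor n/6\rfloor$ rows and $n$ columns. The probability that some nonempty set of at most $k$ columns sums to zero is at most $2^{0.15n-\lfloor n/6\rfloor}<1$, because the binary entropy of $1/50$ is below $0.15$.

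The row space of a matrix without such a set gives a subgroup $C\subset\{\pm1\}^n$ with $|C|\le2^{n/6}$ that takes every sign pattern on any $k$ coordinates. Since $|C|e^{-n/8}<1$, Hoeffding's inequality yields $s'\in\{\pm1\}^n$ with $c^\top s'\le n/2$ for all $c\in C$.

Given $s\in\{\pm1\}^n$, define a sequence in $\mathbb R^{n+2}$. Task $t\le n$ has the input subspace $\operatorname{span}\{e_t,e_{n+1}\}$ and the teacher $s_te_t/\sqrt n$. The ReLU task has teacher zero and inputs $(c/\sqrt n,-1,-1)$, with $c$ uniform in $C$. To keep $H_T\preceq I$, we replace this input by zero with probability $2/3$, which does not change the set of solutions. The vector $(s/\sqrt n,0,1)$ solves all tasks.

We compare $s=\mathbf 1=(1,\dots,1)$ with $s=s'$. For any $k$ tasks, choose $c\in C$ that agrees with $s'$ at their indices up to $n$. The matrix $\operatorname{diag}(c,1,1)$ preserves all input distributions and matches the teachers of those tasks. The sequences are therefore $k$-similar.

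Before the last task, the student is $(s/\sqrt n,0,0)$. For $s=s'$, it already solves the ReLU task, so $F'=0$.

For $s=\mathbf 1$, projection onto the half-space belonging to $c=\mathbf 1$ gives $(\frac56\mathbf 1/\sqrt n,\frac16,\frac16)$. Its inner product with every input of the ReLU task is at most $\frac56-\frac13=\frac12$. It is therefore the nearest solution of the whole task. Its coordinate $n+1$ equals $1/6$, which gives $\epsilon_t\ge1/36$ for all $t\le n$. ∎

## 5. Discussion

### 5.1 Learning rate, overshoot, and non-Gaussian inputs

Asanuma et al. [2] found that forgetting overshoots its final value when $1<\eta r\sigma^2<2$. The same boundary appears in case 3 of Lemma 1, up to the term $2/N$. Below it, Gaussian on-line SGD satisfies (8) with the optimal exponent, however long each task is trained. For non-Gaussian inputs under the fourth-moment condition of Lemma 1, our exponent is multiplied by $(2-a)/(2+a)$. Because the numbers of steps are arbitrary, the bound also holds at every moment of an overshoot.

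Conversely, SGD on a Gaussian subspace task with $0<a<2$ converges to the projection in mean square. The constructions of Section 3.4 therefore apply to SGD in the limit of long training. For a common unit teacher, the threshold has order $\sqrt T$ for every fixed $a\in(0,2)$. We have not shown that the factor $(2-\kappa)/\kappa$ is optimal for $\kappa>1$.

### 5.2 Scope of pairwise theories

Our lower bounds concern the worst case and do not conflict with the formulas in [6, 7]. In those works, the Gaussian ensemble fixes the distribution of the higher-order relations once the pairwise parameters are given. Theorem 2 shows that some assumption of this kind is indispensable. Refining a pairwise measure cannot replace it.

Theorem 1 is a statement about information. The sums (5) have many terms and the predictor involves large cancellations, so we claim no robustness to noisy estimates of similarity. The ReLU task in Theorem 4 has exponentially many possible inputs. Learning rules that store information about earlier tasks, such as replay, lie outside (1).

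## 6. Conclusions

We determined how many tasks must be compared at a time to predict worst-case forgetting in noiseless linear teacher-student learning. For a common unit teacher, bounded input covariances, and training to convergence, the uncertainty left by all similarities among $k=o(T)$ tasks decays with the exact leading exponent $k^2/(4T)$. Groups of order $\sqrt T$ tasks are necessary and sufficient, and the same order holds for on-line SGD under a fourth-moment stability condition. The order rises to $\sqrt{T\log T}$ for teachers that vary freely in the unit ball, and to $T$ when a single ReLU task learned by the smallest weight change is allowed.
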